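# The Complete Pareto Front of Paths with One Length and $d$ Capacities: $O(m^d)$ Time for Fixed $d\ge 3$ and Tight Circuit Size for Every Fixed $d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A route in a network is often judged by its length together with several bottleneck quantities. For one positive length and a fixed number $d$ of capacities on $m$ edges, the known exact methods solve up to order $m^d$ shortest path problems, one for each vector of capacity thresholds.

We show that for $d\ge3$ constant time per threshold vector is enough. A deterministic algorithm describes all Pareto optimal paths, class by class, in time $O(m^d)$, which is optimal in the worst case. For $d=2$ we reduce the worst-case cost from $m^2$ to $m^{3/2}$ runs of Dijkstra's algorithm. We also determine, up to a constant factor, the worst-case size of a description by unions and products of a front with at most $K$ classes. It is $Km$ for $d=1$, $\min\{Km,m^{5/2}\}$ for $d=2$, and $K\min\{m,(m^d/K)^{2/(d-1)}\}$ for $d\ge3$. The lower bounds are unconditional. Up to polylogarithmic factors, they hold even when the description need not separate the classes.

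**Keywords:** multiobjective shortest path problem, bottleneck objectives, Pareto front, lower bounds

## 1 Introduction

With a single length criterion, a best path in a network with $n$ vertices and $m$ edges is found by Dijkstra's algorithm in time $O(M)$, where $M=m+n\log n$ [1, 2]. Many applications add criteria that depend only on the worst edge of the path, such as bandwidth, admissible load or clearance. These criteria conflict with the length and with each other, so the object to compute is the *Pareto front*, the set of all nondominated paths.

Hansen [3] and Martins [4] studied one length and one bottleneck, and computed one path for each nondominated objective vector. Laskov and Marinov [5] ask for the *complete* front. It can contain exponentially many paths, so they describe each of its $K$ classes of equivalent paths by a digraph. This takes time $O(KM)$ and space $O(Km)$.

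Several bottlenecks are treated by labeling in [6] and by thresholds in [7, 8, 9]. A threshold method fixes a lower bound on each of the $d$ capacities and solves a shortest path problem on the surviving edges. The resulting worst-case bound, $O(m^dM)$, is the best that we know of in the literature on this problem. The number of subproblems can be reduced to $O(K)$ for $d=2$ [10] and to $O(K^{\lceil d/2\rceil})$ in general [11], but $K$ itself can be of order $m^d$.

All these threshold methods pay at least one shortest path computation per class. For $d=1$, the reduction of Saha, Vassilevska Williams, Xu and Ye [12] for partially dynamic shortest paths suggested that this cost is unavoidable. The hypothesis behind it has since been refuted [13].

Our goal is to determine what a complete front costs, without any hardness hypothesis. We measure a description by the number of its union and product gates (Definition 2). This model contains the lists of digraphs of [5], and it also allows classes to share parts. For $1\le K\le m^d$, put

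$$
\Phi_d(m,K)=\begin{cases}Km, & d=1,\\ \min\{Km,\ m^{5/2}\}, & d=2,\\ K\cdot\min\{m,\ (m^d/K)^{2/(d-1)}\}, & d\ge3.\end{cases}\tag{1}
$$

**Table 1** Results for fixed $d$ and positive lengths

| Capacities | Earlier time | Time here (Theorem 1) | Worst-case size (Theorems 2 and 4) |
|---|---|---|---|
| $d=1$ | $O(KM)$ | unchanged | $\Theta(\Phi_1)$ |
| $d=2$ | $O(KM)$, up to $m^2M$ | $O(\min\{K,m^{3/2}\}\,M)$ | $\Theta(\Phi_2)$ |
| $d\ge3$ | $O(m^dM)$ in the worst case | $O(m^d)$ | $\Theta(\Phi_d)$ |

Thus one digraph per class is a worst-case optimal description precisely when $K=O(m^{(d+1)/2})$. Beyond that point, every front has a smaller description.

For $d\ge3$, our time is worst-case optimal even among algorithms that list only the objective vectors. For $d=2$, it is optimal for constructing a description, up to the factor $M/m=O(\log m)$. In that case the objective vectors alone are easier, and we find them in time $O(m^{2.4983})$ (Theorem 3).

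The main algorithm rests on one observation. At each threshold vector, keep only the distances among the source, the terminal and the ends of the *next* edge in each capacity order. A distance involves two vertices, and hence at most two orders. If $d\ge3$, some other threshold can be moved back one step without losing either vertex. The distance then follows from the neighboring table by one edge insertion.

Several ingredients come from elsewhere. The insertion formula is classical, in the spirit of Floyd [15]. Propagating a quantity attached to two lattice directions along a third is the pattern of the discrete Darboux system [16]. Reducing a graph to the ends of its changing edges is standard in offline algorithms [17]. Our hard networks adapt the selection gadgets of [12], and we analyze them with the methods of Jerrum and Snir [18] and of Gashkov and Sergeev [19].

Section 2 fixes the notation and states the problems. Section 3 gives the algorithms and then the lower bounds. Section 4 concludes.

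## 2 Problem formulation

### 2.1 Basic notations and definitions

A *network* $N=(V,E,f,g_1,\dots,g_d)$ is a digraph on $V=\{1,\dots,n\}$ with $m$ edges. Each edge $e$ has a *length* $f(e)>0$ and *capacities* $g_j(e)\in(0,\infty]$. Parallel edges are allowed. The source is $1$ and the terminal is $n\neq1$. We assume that $n$ is reachable from $1$ and that no vertex is isolated, so $n\le2m$.

Additions, subtractions and comparisons of real numbers take unit time. The number $d$ is fixed, and hidden constants may depend on it. Vectors are compared coordinatewise, and $[k]=\{1,\dots,k\}$.

A path has distinct vertices and is identified with its edge set. The objectives of a $(1,n)$-path $\alpha$ are

$$
x(\alpha)=\sum_{e\in\alpha}f(e),\qquad y_j(\alpha)=\min_{e\in\alpha}g_j(e)\quad(j\in[d]).
$$

**Definition 1** Two $(1,n)$-paths are *equivalent* if they have the same objective vector $(x,y)$. A $(1,n)$-path $\alpha$ is *Pareto optimal* if every $(1,n)$-path $\beta$ with $x(\beta)\le x(\alpha)$ and $y(\beta)\ge y(\alpha)$ is equivalent to it. The *Pareto front* $P$ is the set of all Pareto optimal paths, and $K$ is the number of its equivalence classes.

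Let $\Gamma=g_1(E)\times\dots\times g_d(E)$. A class is determined by its capacity vector $c\in\Gamma$, and we denote it by $P_c$. In particular, $K\le m^d$.

For $c\in\Gamma$, let $N[c]$ be the subnetwork of the edges with $g(e)\ge c$. Let $D(c)$ be its distance from $1$ to $n$. Let $D_j(c)$ be that distance after the edges with $g_j(e)=c_j$ are also removed.

For each $j$, sort the edges by nonincreasing $g_j$, breaking ties arbitrarily, and let $r_j(e)\in[m]$ be the position of $e$. For a vector $\theta$ of nonnegative integers, put

$$
E_\theta=\{e\in E:\ r_j(e)\le\theta_j\text{ for all }j\}.
$$

The edge sets that define $D(c)$ and $D_j(c)$ all have this form, with $\theta\in\{0,\dots,m\}^d$. After sorting, the corresponding vectors $\theta$ are available in constant time.

**Definition 2** A *circuit* is a sequence of *gates*, each of which generates a family of edge sets. A gate is one of the following:

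1. an *input*, which generates a single set $\{e\}$;
2. the *union* $A_1\cup A_2$ of two earlier gates;
3. the *product* $A_1\otimes A_2=\{\alpha_1\cup\alpha_2:\alpha_1\in A_1,\ \alpha_2\in A_2\}$ of two earlier gates, where every $\alpha_1$ must be disjoint from every $\alpha_2$.

The *size* of a circuit is its number of gates. A *complete description* of the front is a circuit in which every class $P_c$ is generated by some gate.

The circuits that we construct are *unambiguous*: the operands of each union have no common member, and each product concatenates paths at a fixed vertex. The lower bounds do not assume this.

**Definition 3** For $F\subseteq E$, let $\delta_F(u,v)$ be the distance from $u$ to $v$ in $(V,F)$, and let $S_F(u,v)$ be the family of all shortest $(u,v)$-paths. The *entry* of $F$ at $(u,v)$ consists of $\delta_F(u,v)$ and a gate that generates $S_F(u,v)$. The *table* of $F$ on $T\subseteq V$ consists of the entries at all pairs in $T^2$.

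No gate is stored if the distance is infinite or if $u=v$. In the latter case the only shortest path is empty, and we omit it from products.

### 2.2 The complete Pareto front problem

**Problem 1 (Complete Pareto front)** Given $N$, find the objective vectors of all $K$ classes and a complete description of the front.

We reach it through two helper problems.

**Problem 2 (Extension of a table)** Given the table of $F$ on $T\supseteq\{1,n\}$ and a set $X\subseteq E\setminus F$ of edges with both ends in $T$, compute the entries of $F\cup X$.

**Problem 3 (All thresholds)** Compute the entry of $E_\theta$ at $(1,n)$ for every $\theta\in\{0,\dots,m\}^d$.

## 3 The proposed algorithms and their optimality

Since lengths are positive, a walk whose length equals the distance between its ends is a path. We use this fact whenever we concatenate shortest paths.

### 3.1 Tables of shortest paths

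We first restate the shortest paths subnetwork of [5] as a circuit.

**Proposition 1** *For $F\subseteq E$ and $u\in V$, the entries of $F$ at all pairs $(u,v)$ can be computed in time $O(M)$ with $O(m)$ gates.*

*Proof* Run Dijkstra's algorithm from $u$. Call $e=(w,v)\in F$ *tight* if $\delta_F(u,w)+f(e)=\delta_F(u,v)<\infty$. For $v\ne u$, grouping the shortest paths by their last edge gives the disjoint union

$$
S_F(u,v)=\bigcup_{e=(w,v)\text{ tight}}S_F(u,w)\otimes e.\tag{2}
$$

We evaluate (2) in order of increasing distance, using $O(1)$ gates per edge. □

Algorithm 1 adds one edge to a table. All its right-hand sides refer to the old table.

**Algorithm 1** Insert the edge $e=(u',v')$ into a table on $T$

```
1: function insert(table, e)
2:     for each (u,v) ∈ T × T do
3:         new ← δ(u,u') + f(e) + δ(v',v)
4:         if new < δ(u,v) then
5:             out[u,v] ← (new, S(u,u') ⊗ e ⊗ S(v',v))
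6:         else if new = δ(u,v) < ∞ then
7:             out[u,v] ← (new, S(u,v) ∪ (S(u,u') ⊗ e ⊗ S(v',v)))
8:         else
9:             out[u,v] ← table[u,v]
10:    return out
```

**Proposition 2** *In Problem 2:*

*(a) the table of $F\cup X$ on $T$ can be computed with $O((|X|+1)|T|^2)$ time and new gates;*

*(b) its single entry at $(1,n)$ can be computed with $O((|X|+1)^2)$ time and new gates.*

*Proof* (a) A shortest $(u,v)$-path of $F\cup\{e\}$ either avoids $e$ or uses it once. In the second case, its parts before and after $e$ are shortest paths of $F$. Conversely, if $new$ is finite and at most $\delta_F(u,v)$, then every such concatenation is a shortest walk, hence a shortest path. The two cases are disjoint. So Algorithm 1 is correct and preserves unambiguity. Apply it to the edges of $X$ in turn.

(b) Form an auxiliary digraph whose nodes are *start*, *finish* and the edges of $X$. Regard $1$ as the head of *start* and $n$ as the tail of *finish*. For distinct nodes $\xi\ne\textit{finish}$ and $\eta\ne\textit{start}$, add an arc from $\xi$ to $\eta$ with length and label

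$$
\delta_F(\operatorname{head}\xi,\operatorname{tail}\eta)+f(\eta),\qquad S_F(\operatorname{head}\xi,\operatorname{tail}\eta)\otimes\eta .
$$

The last term and the last factor are omitted when $\eta=\textit{finish}$.

An auxiliary path from *start* to *finish*, with one member chosen from each label, spells a $(1,n)$-walk of the same length in $F\cup X$. Every shortest $(1,n)$-path is spelled exactly once, namely by cutting it at its edges in $X$. Hence the shortest auxiliary paths spell exactly $S_{F\cup X}(1,n)$, without repetition.

Run Dijkstra's algorithm and keep only the arcs on these shortest paths. They form an acyclic digraph, because only arcs into *finish* can have length zero. Build the labels of the kept arcs and apply (2), with labels in place of edges. □

### 3.2 Shortest paths for all thresholds

We state the main procedure with enough generality for all its uses. Its input consists of:

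- disjoint sets of *fixed* edges $F$ and *variable* edges $U$;
- $d\ge3$ linear orders on $U$;
- a block size $B\ge1$;
- access to the entries of $F$ among $1$, $n$ and the ends of the edges in $U$.

When $F=\varnothing$, these entries are trivial and need not be stored.

Let $h=\lceil|U|/B\rceil$. Cut order $j$ into consecutive blocks $U_{j,1},\dots,U_{j,h}$ of $B$ edges, the last possibly smaller, and put $U_{j,h+1}=\varnothing$. For $i\in\{0,\dots,h\}^d$, define

$$
F_i=F\cup\bigcap_{j=1}^d\bigl(U_{j,1}\cup\dots\cup U_{j,i_j}\bigr),\qquad
T_i=\{1,n\}\cup\bigcup_{j=1}^d\operatorname{ends}(U_{j,i_j+1}).\tag{3}
$$

Thus $T_i$ contains the ends of the next block in each order, and $|T_i|\le2dB+2$. We index the rows and columns of a table by positions in these blocks, so each access takes constant time.

**Algorithm 2** Compute the table of $F_i$ on $T_i$ for every $i$

```
1: function sweep(F, U, B)
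2:     for each i ∈ {0,…,h}^d in lexicographic order do
3:         if some coordinate of i is 0 then
4:             table[i] ← the entries of F on T_i
5:         else
6:             for k = 1,…,d do
7:                 i' ← i with coordinate k decreased by 1
8:                 work ← table[i']
9:                 for each e ∈ U_{k,i_k} ∩ F_i do
10:                    work ← insert(work, e)
11:                copy from work to table[i] all entries among 1, n
                       and the ends of the blocks U_{j,i_j+1}, j ≠ k
12:    return table
```

**Proposition 3** *For $d\ge3$, Algorithm 2 correctly computes all its tables with $O((h+1)^dB^3)$ time and gates.*

*Proof* We use induction in lexicographic order. If a coordinate of $i$ is zero, then $F_i=F$ and line 4 is correct.

Otherwise, fix $k$ and let $i'$ be as in line 7. By (3),

$$
F_i\setminus F_{i'}=U_{k,i_k}\cap F_i .
$$

Since $i_k=i'_k+1$, these edges have both ends in $T_{i'}$. By the inductive assumption and Proposition 2(a), lines 8–10 produce the table of $F_i$ on $T_{i'}$. For $j\neq k$ we have $i'_j=i_j$, so $T_{i'}$ contains all vertices named in line 11. Every copied entry is therefore correct.

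Now let $u,v\in T_i$. Each of them is $1$, $n$, or an end of an edge in some block $U_{j,i_j+1}$. At most two indices $j$ are needed to account for both. Since $d\ge3$, some $k$ differs from these indices, and the entry at $(u,v)$ is copied in round $k$. Thus the whole table is filled.

Each $i$ requires at most $dB$ insertions, and each insertion costs $O(B^2)$. □

With $F=\varnothing$, $U=E$, the orders $r_j$ and $B=1$, we have $F_\theta=E_\theta$. This solves Problem 3 in time $O(m^d)$ for $d\ge3$.

**Example 1** Let $d=3$ and $B=1$. The table at $(5,8,3)$ concerns $1$, $n$ and the ends of three edges: the sixth in the first order, the ninth in the second, and the fourth in the third.

Suppose we need the distance from an end of the first of these edges to an end of the second. Both vertices occur in the table at $(5,8,2)$. So do the ends of the third edge in the third order, which is the only edge by which $E_{(5,8,3)}$ can differ from $E_{(5,8,2)}$. Two additions and one comparison give the answer.

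For $d=2$ the third direction is missing. We supply it artificially, inside small squares of thresholds.

**Proposition 4** *For $d=2$, Problem 3 can be solved in time $O(m^{3/2}M)$ with $O(m^{5/2})$ gates.*

*Proof* Cover $\{0,\dots,m\}^2$ by $O(m)$ squares of side $s=\lceil\sqrt m\rceil$. For the square with least corner $l$, put

$$
F=E_l,\qquad U=\{e:\ l_j<r_j(e)<l_j+s\text{ for some }j\in\{1,2\}\}.\tag{4}
$$

These sets are disjoint and $|U|\le2s$. Every $\theta$ in the square satisfies

$$
E_\theta=F\cup\{e\in U:\ r_1(e)\le\theta_1,\ r_2(e)\le\theta_2\}.
$$

Compute the table of $F$ on $\{1,n\}\cup\operatorname{ends}(U)$ by $O(s)$ applications of Proposition 1. Give $U$ the orders $r_1$, $r_2$ and an arbitrary third order, and call $sweep(F,U,1)$.

Then $E_\theta=F_i$ for $i=(i_1,i_2,|U|)$, where $i_j$ counts the edges of $U$ with $r_j(e)\le\theta_j$. One square takes $O(sM+s^3)$ time and $O(sm+s^3)$ gates. Summing over the squares proves the claim. □

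### 3.3 Complete Pareto front algorithm

The classes are recognized by the usual threshold test.

**Lemma 1** *A vector $c\in\Gamma$ is the capacity vector of a class if and only if $D(c)<D_j(c)$ for all $j$. In that case $P_c$ is the set of all shortest $(1,n)$-paths of $N[c]$.*

*Proof* Let $\alpha$ be Pareto optimal with $y(\alpha)=c$. A shorter path of $N[c]$ would dominate $\alpha$. So would an equally long path of $N[c]$ with $y_j>c_j$. Hence $x(\alpha)=D(c)<D_j(c)$.

Conversely, the inequalities imply that $D(c)$ is finite and that every shortest path of $N[c]$ has capacity vector exactly $c$. Any path that is at least as good in all objectives is again a shortest path of $N[c]$. These paths therefore form one Pareto optimal class. □

For $d=2$ and small $K$, we use the known fact that linearly many subproblems suffice [10]. We include the version that we need.

**Lemma 2** *For $d=2$, the objective vectors of the classes can be generated one after another, with $O(M)$ time for each and $O(M)$ time to detect the end.*

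*Proof* For $c\in\Gamma$, let $\operatorname{lex}(c)$ be the objective vector of a path of $N[c]$ that minimizes $(x,-y_1,-y_2)$ lexicographically, if a path exists. Such a path is Pareto optimal in $N$.

This vector takes time $O(M)$ to compute. Build the acyclic digraph of tight edges and maximize $y_1$ in it. Then delete the edges whose first capacity is below this maximum, and maximize $y_2$.

Let $R$ be the set of $c\in\Gamma$ such that no vector found so far has $y\ge c$. It is closed upwards and has at most $m$ minimal elements. We store $\operatorname{lex}(c)$ for each minimal element and output the lexicographically best stored vector. We stop when no vector is stored.

Inductively, the vectors found so far are the first Pareto optimal vectors in this lexicographic order. Every remaining one has $y\in R$, since otherwise an earlier vector would dominate it. Some stored vector is therefore lexicographically at least as good as the next remaining one. Every stored vector is Pareto optimal and new, so the output is exactly the next one.

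Outputting $(x,y)$ removes from $R$ the vectors $c\le y$. A new minimal element has an immediate predecessor among the removed vectors. Hence, for some $j\in\{1,2\}$, its coordinate $c_j$ is the successor of $y_j$ in $g_j(E)$. There is at most one minimal element on each of these two lines. An update thus needs $O(m)$ time and at most two evaluations of $\operatorname{lex}$. □

**Algorithm 3** Solve Problem 1 for $d\ge2$

```
1: function front(N)
2:     if d = 2 then
3:         run Lemma 2 until it ends or finds more than m^(3/2) vectors
4:         if it has ended then
5:             return the classes, each built by Proposition 1 in N[c]
6:         solve Problem 3 by Proposition 4
7:     else
8:         solve Problem 3 by sweep(∅, E, 1)
9:     return D(c), c and the gate of N[c] at (1,n)
           for every c ∈ Γ that passes the test of Lemma 1
```

**Theorem 1** *For positive lengths, Algorithm 3 computes an unambiguous complete description of the Pareto front. It takes time $O(\min\{K,m^{3/2}\}\,M)$ for $d=2$ and $O(m^d)$ for every fixed $d\ge3$.*

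*Proof* Correctness follows from Lemmas 1 and 2 and Propositions 1, 3 and 4.

For $d=2$, the update of the minimal elements in Lemma 2 needs only linear scans, so lines 3–5 take time $O(\min\{K,m^{3/2}\}M)$. Line 6 is reached only when $K>m^{3/2}$, and it takes time $O(m^{3/2}M)$.

Line 8 takes time $O(m^d)$. Line 9 makes $d$ comparisons for each of at most $m^d$ vectors. The sorting needed by lines 6 and 8 is within these bounds. □

**Corollary 1** *After Algorithm 3, any class, or the whole front, can be listed without repetition in time proportional to the total number of edges printed.*

*Proof* Expand the gate recursively into a linked list. A union joins two lists in one step. A product creates one pair of pointers for each pair of members.

We claim that a gate whose paths have $\Lambda$ edges in total takes at most $2\Lambda-1$ steps. This is immediate for inputs and unions. Suppose the operands of a product have $k_1,k_2$ members and totals $\Lambda_1,\Lambda_2$. Then $\Lambda=k_2\Lambda_1+k_1\Lambda_2$, and the claim follows from

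$$
k_1k_2-1\le(k_2-1)\Lambda_1+(k_1-1)\Lambda_2 .
$$

Following the pointers prints each path in time linear in its number of edges. Unambiguity excludes repetitions. □

Larger blocks make the size of the description sensitive to $K$.

**Theorem 2** *For every fixed $d\ge1$, a network with $m$ edges, positive lengths and $K$ classes has an unambiguous complete description of size $O(\Phi_d(m,K))$. Given the capacity vectors of the classes, it can be built in time $O(\Phi_d(m,K)\log 2m)$.*

*Proof* Applying Proposition 1 to each class gives $O(Km)$ gates, as in [5]. This settles $K\le m^{(d+1)/2}$, which includes the whole case $d=1$. Proposition 4 settles the rest of the case $d=2$.

Let $d\ge3$ and $K>m^{(d+1)/2}$. Put

$$
\rho=(m^d/K)^{1/(d-1)},\quad\text{so that}\quad 1\le\rho<\sqrt m,\qquad\Phi_d(m,K)=K\rho^2=m^d\rho^{3-d}.\tag{5}
$$

Call $sweep(\varnothing,E,B)$ with $B=\lceil\rho\rceil$. This costs $O(m^d\rho^{3-d})$.

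For a class $P_c$, let $E_\theta$ be the edge set of $N[c]$, and put $i_j=\lfloor\theta_j/B\rfloor$. Then $F_i\subseteq E_\theta$, and $E_\theta\setminus F_i$ lies in the $d$ blocks $U_{j,i_j+1}$. Proposition 2(b) produces the gate of $P_c$ at cost $O(B^2)$. The total is $O(m^d\rho^{3-d}+K\rho^2)$, as required. □

The exponent $5/2$ in Proposition 4 cannot be lowered for complete descriptions (Theorem 4). It can be lowered for the objective vectors. We use the following strengthening of [13], contained in [14, Theorem 1.1]: all distances in a digraph with $k$ vertices, real lengths and no negative cycle can be computed deterministically in time $O(k^\tau)$, where $\tau=2.9931$.

**Theorem 3** *For $d=2$ and positive lengths, the objective vectors of all classes can be computed deterministically in time $O(m^{2.4983})$.*

*Proof* Use squares whose side $s$ is a power of two within a factor of two of $m^{1/(\tau-1)}$. For each square, take $F$ and $U$ from (4). Compute the distances of $F$ on $T=\{1,n\}\cup\operatorname{ends}(U)$ in time $O(sM)$.

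Split the square into four. The sets $F',U'$ of a subsquare satisfy $F\subseteq F'\subseteq F\cup U$ and $U'\subseteq U$. Its distances therefore follow from one all-pairs computation on $T$, with arcs for the known distances and for the edges of $F'\setminus F$.

Recurse down to single threshold vectors. The cost satisfies $C(s)=4C(s/2)+O(s^\tau)$, so $C(s)=O(s^\tau)$. Including the tests of Lemma 1, the total time is

$$
O\bigl((m/s)^2(sM+s^\tau)\bigr)=O\bigl(m^{3-1/(\tau-1)}\log m\bigr).
$$

Finally, $3-1/(\tau-1)<2.49827$. □

### 3.4 Optimality of the complete description

Fix positive integers $p,q,B$ with $p\le B$. We define an acyclic network $H(p,q,B)$ in terms of *class variables* $a\in[p]$ and $z_1,\dots,z_d\in[q]$, and *free variables* $b,b'\in[B]$.

The network has $2d+5$ consecutive layers of edges. Each layer has a *scope* of two variables. In order, the scopes are

$$
\{a,z_1\},\ \{a,b\},\ \{b,z_1\},\dots,\{b,z_d\},\ \{b,b'\},\ \{b',z_1\},\dots,\{b',z_d\},\ \{b',a\},\ \{a,z_1\}.\tag{6}
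$$

Consecutive scopes share exactly one variable. Between the two layers we place one vertex for each value of that variable. A layer has one edge for each assignment to its scope, joining the vertices that agree with the assignment. The first layer leaves the source, and the last enters the terminal.

The finite capacities are:

- $g_1=p(z_1-1)+a$ in the two layers with scope $\{a,z_1\}$;
- $g_1=pz_1$ in the layers with scopes $\{b,z_1\}$ and $\{b',z_1\}$;
- $g_j=z_j$ in the layers with scopes $\{b,z_j\}$ and $\{b',z_j\}$, for $j\ge2$.

All other capacities are infinite. The length of an edge equals its finite capacity if it has one, and equals $1$ otherwise. There are at most $(2d+5)B\max\{B,q\}$ edges.

Parallel edges are inessential. Subdividing all edges replaces each layer by two layers with the same scope, and the proofs below apply unchanged.

An assignment $w$ to all variables defines a path $\pi_w$, with one edge in each layer. We identify an assignment to the class variables with the vector

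$$
c=(p(z_1-1)+a,\ z_2,\dots,z_d)\in\Gamma_0:=[pq]\times[q]^{d-1}.
$$

**Lemma 3** *The network $H(p,q,B)$ has $pq^d$ classes, one for each $c\in\Gamma_0$. The class $P_c$ consists of the $B^2$ paths $\pi_w$ for which $w$ extends $c$.*

*Proof* Every $(1,n)$-path has its capacity vector in $\Gamma_0$. Fix $c\in\Gamma_0$. In a layer with finite capacities, the shortest surviving edges are those whose class variables agree with $c$. In the other layers, all edges are equally long.

The paths $\pi_w$ with $w$ extending $c$ use a shortest surviving edge in every layer. No other path does, because the vertices carry $a$, $b$ and $b'$ from layer to layer. These are therefore exactly the shortest paths, and

$$
D(c)=\sum_{j=1}^d\lambda_j(c_j),\qquad\lambda_1(k)=3+2k+2p\lceil k/p\rceil,\qquad\lambda_j(k)=2k\quad(j\ge2).\tag{7}
$$

Each $\lambda_j$ is strictly increasing, and no path survives a threshold beyond the range of $\Gamma_0$. Lemma 1 completes the proof. □

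**Example 2** The network $H(1,q,1)$ has $O(q)$ edges and $q^d$ classes. Merely printing the objective vectors can thus take time $\Omega(m^d)$. Hence Theorem 1 is worst-case optimal for $d\ge3$.

A set generated by a gate has a *derivation tree*, obtained by following one operand at each union and both operands at each product. Each node of the tree carries a gate and a member of that gate. Replacing a subtree gives the following property.

**Property 1 (Substitution)** Suppose a node in a derivation of $\pi$ carries the gate $G$ and the set $\alpha$. Then every $\alpha'\in G$ is disjoint from $\pi\setminus\alpha$, and the root gate generates $(\pi\setminus\alpha)\cup\alpha'$. If the root generates only paths $\pi_w$, it follows that $\alpha'$ meets the same layers as $\alpha$.

A layer *of* a variable is a layer whose scope contains it. Call an edge set *saturated* if it meets all layers of $b$ or all layers of $b'$. By (6), a saturated set meets a layer of every variable. A whole path is saturated, and a single edge is not.

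**Proposition 5** *Every complete description of the front of $H(p,q,B)$ has at least $pq^dB^2$ gates.*

*Proof* For each assignment $w$, fix a derivation of $\pi_w$ from the gate of its class. Choose a saturated node with no saturated child. A union node carries the same set as its child, so the chosen node is a product $G_1\otimes G_2$. Let $\alpha_1\in G_1$ and $\alpha_2\in G_2$ be the sets at its children. We show that this product gate determines $w$.

Suppose $w'$ selects the same gate, with sets $\alpha'_1$ and $\alpha'_2$. Let $v$ be any variable. Since $\alpha_1\cup\alpha_2$ is saturated, some $\alpha_k$ meets a layer of $v$.

Replace $\alpha_k$ by $\alpha'_k$ in $\pi_w$. By Property 1, the result is a path $\pi_{w''}$ in the class of $\pi_w$. It shares an edge with $\pi_{w'}$ in a layer of $v$, so $w''(v)=w'(v)$. There are two cases.

- If $v$ is a class variable, then $w''(v)=w(v)$, because the class has not changed.
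- If $v$ is free, then $\alpha_k$ misses a layer of $v$, because it is not saturated. In that layer $\pi_{w''}$ and $\pi_w$ have the same edge, so again $w''(v)=w(v)$.

Thus $w=w'$, and the $pq^dB^2$ assignments select distinct gates. □

**Theorem 4** *Fix $d\ge1$. For all sufficiently large $m$ and all $1\le K\le m^d$, there is a simple acyclic network with at most $m$ edges and at most $K$ classes for which every complete description has size $\Omega(\Phi_d(m,K))$.*

*Proof* Put $\gamma=1/(8d+20)$. If $B\max\{B,q\}\le2\gamma m$, then $H(p,q,B)$ has at most $m$ edges even after subdivision. Both choices below satisfy this condition for large $m$.

Suppose first that $K\le m^{(d+1)/2}$. Take

$$
B=\lfloor\gamma\sqrt m\rfloor,\qquad p=q=\min\{B,\lfloor K^{1/(d+1)}\rfloor\}.
$$

The number of classes is $q^{d+1}\le K$. It is also $\Omega(K)$, since $K^{1/(d+1)}\le\sqrt m$. Proposition 5 gives $\Omega(Km)$ gates. For $d=2$ and larger $K$, use the network constructed for $\lfloor m^{3/2}\rfloor$.

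Now let $d\ge3$ and $K>m^{(d+1)/2}$. With $\rho$ from (5), take

$$
p=B=\lceil\gamma\rho\rceil\le2\rho,\qquad q=\lfloor\gamma m/\rho\rfloor .
$$

There are $pq^d\le2\gamma^dm^d\rho^{1-d}\le K$ classes. Proposition 5 gives $B^3q^d=\Omega(m^d\rho^{3-d})$ gates. □

### 3.5 Descriptions that do not separate the classes

A circuit could be asked only to generate the whole front $P$ at one gate. We show that this saves at most a polylogarithmic factor in the worst case. To do so, we make an irregular subset of the classes of $H$ dominated.

Call $Z\subseteq\Gamma_0$ *$t$-thin* if the following holds for every split of the class variables into two parts. There are no $t$ assignments to the first part and $t$ assignments to the second whose $t^2$ combinations all lie in $Z$.

We need a large thin set that a small network can recognize. The construction uses the small-bias principle [20].

**Lemma 4** *Let $t=\lceil\log_2|\Gamma_0|\rceil+d+4$ and $L=2^dt^2$. For $i\in[L]$ and each class variable $v$, there is a function $\varphi_{i,v}$ from the range of $v$ to $\mathbb F_2$ such that the zero set $Z$ of*

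$$
\chi(c)=\sum_{i=1}^L\varphi_{i,a}(a)\,\varphi_{i,z_1}(z_1)\cdots\varphi_{i,z_d}(z_d)\tag{8}
$$

*is $t$-thin and satisfies $|Z|\ge|\Gamma_0|/4$.*

*Proof* Choose all function values independently and uniformly. Fix a nonempty $Y\subseteq\Gamma_0$. Summing the $i$-th term of (8) over $Y$ gives a $(d+1)$-linear form $Q$ in the functions $\varphi_{i,v}$. It is nonzero, because distinct $c$ give distinct monomials.

The expectation of $(-1)^Q$ equals the probability that $Q$ vanishes identically in the last function once the other $d$ functions are chosen. A nonzero multilinear form stays nonzero with probability at least $1/2$ when one argument is chosen at random. So this expectation lies in $[0,1-2^{-d}]$. By independence of the $L$ terms,

$$
0\le\mathbb E\,(-1)^{\sum_{c\in Y}\chi(c)}\le(1-2^{-d})^L\le2^{-t^2}.\tag{9}
$$

Consequently, every $X\subseteq\Gamma_0$ with $|X|=t^2$ satisfies

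$$
\Pr[X\subseteq Z]=2^{-t^2}\sum_{Y\subseteq X}\mathbb E\,(-1)^{\sum_{c\in Y}\chi(c)}\le2^{1-t^2}.
$$

There are at most $2^{d+1}|\Gamma_0|^t$ choices of a split and of $t$ assignments to each part. Hence $Z$ fails to be $t$-thin with probability at most $1/4$.

By (9), each $c$ belongs to $Z$ with probability at least $1/2$. Markov's inequality, applied to $|\Gamma_0\setminus Z|$, gives $\Pr[|Z|<|\Gamma_0|/4]\le2/3$. Since $1/4+2/3<1$, a suitable choice exists. □

We attach to $H(p,q,B)$ a second branch, the *filter*, which shares only the source and the terminal with it. The filter evaluates (8) in $dL$ layers $(i,j)$, taken in lexicographic order.

- A vertex between layers records two bits: the sum of the completed terms and the current partial product. The source has the state $(0,1)$.
- Layer $(i,j)$ reads a value $k$ of coordinate $j$ and multiplies by the corresponding factors of term $i$. For $j=1$, this value specifies both $a$ and $z_1$. For $j=d$, the layer then adds the product to the sum and resets the product to $1$.
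- For each state and each $k$, there is an edge to the updated state. It has $g_j=k$, all other capacities infinite, and length $\lambda_j(k)/L$.
- All edges of the last layer enter the terminal. Their lengths are increased by $\varepsilon=1/(2L)$ if the final sum is $0$, and decreased by $\varepsilon$ otherwise.

All lengths are positive, and the filter has at most $4dLpq$ edges. Denote the resulting network by $H'$.

**Proposition 6** *The network $H'$ has $pq^d$ classes. Every circuit that generates its Pareto front has at least $pq^dB^2/(4t^3)$ gates.*

*Proof* Fix $c\in\Gamma_0$. By (7), the filter path that reads $c$ throughout has length $D(c)+\varepsilon$ if $c\in Z$, and $D(c)-\varepsilon$ otherwise. Every other filter path that survives the thresholds $c$ reads a larger value somewhere. Its length is at least $D(c)+2/L-\varepsilon>D(c)+\varepsilon$.

The distance in $H'[c]$ is therefore $D(c)$ for $c\in Z$ and $D(c)-\varepsilon$ otherwise. It is still strictly increasing in each coordinate. By Lemma 1, there is one class for each $c\in\Gamma_0$. For $c\in Z$ it is the old class $P_c$, and otherwise it is a single filter path.

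Take a circuit for the front, replace the inputs of filter edges by the empty family, and simplify. We obtain a circuit, no larger, that generates $\bigcup_{c\in Z}P_c$. Fix a derivation for each of these $|Z|B^2$ paths $\pi_w$.

Call a node *marked* if its set is saturated or its gate has at least $t$ members. The root is marked and the leaves are not. For each $w$, choose a marked node with no marked child, and let $(G,\alpha)$ be its gate and its set.

The gates at the children have fewer than $t$ members. Thus a given $G$ occurs with at most $t^2$ sets $\alpha$ if it is a product, and with at most $2t\le t^2$ if it is a union. It remains to show that each pair $(G,\alpha)$ is chosen by fewer than $t$ assignments.

If $\alpha$ is saturated, it determines $w$. Otherwise $G$ has at least $t$ members. Let $J$ be the set of variables all of whose layers are met by $\alpha$. Since $\alpha$ is not saturated, $J$ contains only class variables.

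Let $w$ choose $(G,\alpha)$, and replace $\alpha$ by any $\alpha'\in G$. By Property 1, we obtain a path $\pi_{w'}$ whose class vector lies in $Z$. Every variable outside $J$ has a layer that is left untouched, so $w'$ agrees with $w$ outside $J$. On $J$, the values of $w'$ are read from $\alpha'$ and do not depend on $w$.

Distinct $\alpha'$ give distinct paths. So $G$ supplies at least $t$ assignments to $J$, and in particular $J\ne\varnothing$.

By (6), each class variable shares a layer with $b$ and a layer with $b'$. Hence $\alpha$ determines $w$ on $J\cup\{b,b'\}$. Distinct assignments that choose $(G,\alpha)$ must therefore differ on the class variables outside $J$. Each of these restrictions combines with each of the $t$ assignments to $J$ to give a vector in $Z$. Since $Z$ is $t$-thin, there are fewer than $t$ of them.

The circuit thus has at least $|Z|B^2/t^3$ gates, and $|Z|\ge pq^d/4$. □

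**Theorem 5** *Fix $d\ge1$. For all sufficiently large $m$ and all $1\le K\le m^d$, there is a simple acyclic network with at most $m$ edges and at most $K$ classes for which every circuit generating $P$ has size at least $\Phi_d(m,K)/(\log m)^{O(1)}$.*

*Proof* Put $m'=\lfloor\gamma'm/\log^2m\rfloor$ for a small constant $\gamma'>0$, and $K'=\min\{K,(m')^d\}$. Choose $p,q,B$ as in Theorem 4 for $m'$ and $K'$.

Then $pq\le m'$, $t=O(\log m)$ and $L=O(\log^2m)$. For small enough $\gamma'$, the subdivided network $H'$ has at most $m$ edges. It has at most $K'\le K$ classes.

Proposition 6 gives $\Omega(\Phi_d(m',K')/\log^3m)$ gates. Both $m/m'$ and $K/K'\le(m/m')^d$ are at most polylogarithmic in $m$. By (1), so is $\Phi_d(m,K)/\Phi_d(m',K')$. □

## 4 Conclusion

For one positive length and any fixed number $d\ge3$ of capacities, the complete Pareto front can be described in time $O(m^d)$. This matches the largest possible number of classes. For two capacities, the cost of $O(m^{3/2})$ shortest path computations suffices.

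For every fixed $d$, the worst-case size of a complete description by unions and products is $\Theta(\Phi_d(m,K))$. In particular, the $O(Km)$ description of Laskov and Marinov for one capacity is optimal in this model.

Two questions remain open. For $d\ge3$, our time for finding the classes does not decrease with $K$, so the methods of [11] are preferable for very small fronts, and the best output-sensitive time is unknown. For $d=2$, the worst-case time for the objective vectors alone lies between $\Omega(m^2)$ and $O(m^{2.4983})$.

## References

[1] Dijkstra, E.W.: A note on two problems in connexion with graphs. Numerische Mathematik **1**, 269–271 (1959)

[2] Fredman, M.L., Tarjan, R.E.: Fibonacci heaps and their uses in improved network optimization algorithms. Journal of the ACM **34**(3), 596–615 (1987)

[3] Hansen, P.: Bicriterion path problems. In: Multiple Criteria Decision Making Theory and Application, pp. 109–127. Springer (1980)

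[4] Martins, E.Q.V.: On a special class of bicriterion path problems. European Journal of Operational Research **17**(1), 85–94 (1984)

[5] Laskov, L.M., Marinov, M.L.: Complete Pareto front of the minimal length maximal capacity shortest path problem. Manuscript, New Bulgarian University

[6] Gandibleux, X., Beugnies, F., Randriamasy, S.: Martins' algorithm revisited for multi-objective shortest path problems with a MaxMin cost function. 4OR **4**(1), 47–59 (2006)

[7] Pinto, L.L., Bornstein, C.T., Maculan, N.: The tricriterion shortest path problem with at least two bottleneck objective functions. European Journal of Operational Research **198**(2), 387–391 (2009)

[8] Pinto, L.L., Pascoal, M.M.B.: On algorithms for the tricriteria shortest path problem with two bottleneck objective functions. Computers & Operations Research **37**(10), 1774–1779 (2010)

[9] Bornstein, C.T., Maculan, N., Pascoal, M., Pinto, L.L.: Multiobjective combinatorial optimization problems with a cost and several bottleneck objective functions: an algorithm with reoptimization. Computers & Operations Research **39**(9), 1969–1976 (2012)

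[10] Dächert, K., Klamroth, K.: A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. Journal of Global Optimization **61**(4), 643–676 (2015)

[11] Klamroth, K., Lacour, R., Vanderpooten, D.: On the representation of the search region in multi-objective optimization. European Journal of Operational Research **245**(3), 767–778 (2015)

[12] Saha, B., Vassilevska Williams, V., Xu, Y., Ye, C.: Fine-grained optimality of partially dynamic shortest paths and more. arXiv:2407.09651 (2024)

[13] Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)

[14] Barouch Essayag, I., Zabokritskiy (Yohananov), A.L.: Faster deterministic all-pairs shortest paths with real edge weights. arXiv:2611.17215 (2026)

[15] Floyd, R.W.: Algorithm 97: Shortest path. Communications of the ACM **5**(6), 345 (1962)

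[16] Bobenko, A.I., Suris, Yu.B.: Discrete Differential Geometry: Integrable Structure. American Mathematical Society (2008)

[17] Eppstein, D.: Offline algorithms for dynamic minimum spanning tree problems. Journal of Algorithms **17**(2), 237–250 (1994)

[18] Jerrum, M., Snir, M.: Some exact complexity results for straight-line computations over semirings. Journal of the ACM **29**(3), 874–897 (1982)

[19] Gashkov, S.B., Sergeev, I.S.: A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. Sbornik: Mathematics **203**(10), 1411–1447 (2012)

[20] Naor, J., Naor, M.: Small-bias probability spaces: efficient constructions and applications. SIAM Journal on Computing **22**(4), 838–856 (1993)
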